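# A SHORT PROOF OF CONSISTENCY FOR THE BAYESIAN ESTIMATE OF THE NUMBER OF PRINCIPAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Seghouane and Cichocki introduced a criterion of BIC type, ICPPA, for choosing the number of principal components, and showed that it is almost surely consistent. This note gives an elementary proof of their result. The observations are independent and follow a Gaussian probabilistic PCA model of fixed dimension $d$ and order $q<d$. The criterion is computed either from the sample eigenvalues or, in the diagonal model with the signal coordinates first, from the coordinate variances. The proof rests on the inequality $\ln x\le x-1$, the fourth moment of a sum, and the binary expansion of the sample size. It needs no law of the iterated logarithm, maximal inequality or Taylor expansion.

## 1. INTRODUCTION

Principal component analysis (PCA) summarizes a data set by a few directions of large variance. Its probabilistic version [2] turns the choice of the number of directions into a comparison of statistical models. This comparison can be made by adding a penalty to a measure of fit, as in BIC [3] and in the signal detection criteria of Wax and Kailath [4]. The criterion ICPPA of Seghouane and Cichocki [1] is of this kind. The main result of [1] is that, with probability one, ICPPA selects the true order for all large sample sizes $N$.

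Two errors have to be excluded. An order that is too small loses a fixed amount of fit, which the penalty cannot repay. An order that is too large gains a little fit, and one must show that this gain is eventually smaller than the penalty along almost every sample path.

The closest earlier argument is that of Zhao, Krishnaiah and Bai [5]. It bounds the gain by $O(\ln\ln N/N)$, using the law of the iterated logarithm (LIL), an eigenvalue perturbation lemma and a Taylor expansion. The proof in [1] imports this estimate. It treats small orders separately, by splitting a difference of criteria into two terms and applying an arithmetic–geometric mean inequality to each. Nishii's general theory [6] also rests on the LIL. The recent theorem of Nguyen and Hirose [7] for compact factor models reaches an iterated logarithm bound through empirical process localization. Consistency in probability [8] and the case of growing dimension [9][10] are different questions.

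The proof below keeps the division into two errors and simplifies the treatment of both. First, the fit is written as a sum of nonnegative terms, so that one scalar inequality serves for every order. Second, the penalty $\ln N/N$ is so much larger than $\ln\ln N/N$ that the sharp fluctuation bound is unnecessary. A gain of $O((\ln N)^{2/3}/N)$ is small enough, and this follows from a single series with finite expectation.

The ingredients are classical. The ratio of arithmetic to geometric means is the standard form of the fit [4][5], and the function $x-1-\ln x$ is familiar in this problem [9]. Splitting a sum into dyadic blocks is the method of Rademacher and Menshov, developed for almost sure rates by Gál and Koksma [11] and Serfling [12]. The eigenvalue comparison is Weyl's [13], and is used for the same purpose in [8]. The contribution here is to combine them into a proof that takes about a page, with each of these ingredients proved on the spot.

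Section 2 recalls the model and the criterion. Section 3 contains the proof. Section 4 gives two examples, and Section 5 concludes.

## 2. REVIEW OF THE MODEL AND THE CRITERION

### 2.1 Description of the model

Let $\mathbf t_1,\mathbf t_2,\dots$ be independent $N(\mu,C)$ vectors in $\mathbb R^d$, with $d$ fixed and $C$ positive definite. In probabilistic PCA,

$$C=WW^T+\sigma^2I_d,\qquad \sigma^2>0,\qquad \operatorname{rank}W<d,$$

and the true order is the rank of $W$. The sample covariance matrix is

$$S=\frac1N\sum_{n=1}^N(\mathbf t_n-\bar{\mathbf t})(\mathbf t_n-\bar{\mathbf t})^T,\qquad \bar{\mathbf t}=\frac1N\sum_{n=1}^N\mathbf t_n .$$

### 2.2 Description of the criterion

Given positive estimates $v_1,\dots,v_d$ of variances $\sigma_1^2,\dots,\sigma_d^2$, put

$$m_k=\frac1{d-k}\sum_{i>k}v_i,\qquad p_N=\frac{\ln N}{N}.$$

The criterion of [1] is

$$ICPPA(k)=\sum_{i\le k}\ln v_i+(d-k)\ln m_k+kp_N,\qquad 0\le k\le d, \tag{1}$$

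where the middle term is omitted for $k=d$.

In [1, eq. (4)] the $v_i$ are sample variances in coordinates that make the covariance diagonal. These coordinates may be understood as fixed, or as the principal axes of the sample. We cover both readings:

- **(a)** $v_i=S_{ii}$ and $\sigma_i^2=C_{ii}$;
- **(b)** $v_i=\lambda_i(S)$ and $\sigma_i^2=\lambda_i(C)$, with eigenvalues in decreasing order.

In either case, define

$$q=\min\{k\ge0:\ \sigma_{k+1}^2=\dots=\sigma_d^2\}. \tag{2}$$

Under (b), $q$ is the rank of $W$ in every probabilistic PCA model. Under (a), $q$ is the true order in the diagonal model of [1], where the signal variances come first and exceed the common noise variance.

## 3. CONSISTENCY OF THE ESTIMATED NUMBER OF PRINCIPAL COMPONENTS

We first rewrite the criterion. Let $\varphi(x)=x-1-\ln x$ for $x>0$. Since $\ln x\le x-1$, with equality only at $x=1$,

$$0\le\varphi(x)\le\varphi(x)+\varphi(1/x)=\frac{(x-1)^2}{x}, \tag{3}$$

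and $\varphi$ vanishes only at $1$. The numbers $v_i/m_k-1$, $i>k$, add up to zero. Hence (1) is the same as

$$ICPPA(k)=\sum_{i=1}^d\ln v_i+F_k+kp_N,\qquad F_k=\sum_{i>k}\varphi\!\left(\frac{v_i}{m_k}\right). \tag{4}$$

The first sum does not depend on $k$. By (3), $F_k$ is at most quadratic in the deviations of the ratios from $1$. It will therefore be enough to estimate the variances with an error $o(\sqrt{p_N})$.

**Lemma:** *Let $\delta_N=N^{-1/2}(\ln N)^{1/3}$. Under (a) or (b), almost surely, $v_i=\sigma_i^2+O(\delta_N)$ for every $i$.*

**Proof:** Let $\xi_1,\xi_2,\dots$ be independent and identically distributed, with mean zero and $\kappa=E\xi_1^4<\infty$. A sum of $r$ of them has fourth moment

$$r\kappa+3r(r-1)(E\xi_1^2)^2\le3\kappa r^2. \tag{5}$$

For $l\ge0$ and $j\ge1$, let $B_{lj}$ be the sum of the $\xi_n$ over the block $(j-1)2^l<n\le j2^l$. Define $K\ge0$ by

$$K^4=\sum_{l\ge0}\sum_{j\ge1}\frac{B_{lj}^4}{4^l\,\big((l+1)j\big)^{4/3}} .$$

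By (5), $EK^4\le3\kappa\big(\sum_{j\ge1}j^{-4/3}\big)^2<\infty$, so $K$ is almost surely finite. No term exceeds the whole series, so for all $l$ and $j$,

$$|B_{lj}|\le K\,2^{l/2}\big((l+1)j\big)^{1/3}.$$

The binary expansion of $N$, read from its largest digit, splits $\{1,\dots,N\}$ into such blocks. There is at most one block for each $l$, and it has $j\le N/2^l$. Summing a geometric series gives

$$\Big|\sum_{n=1}^N\xi_n\Big|\le K(1+\log_2N)^{1/3}N^{1/3}\sum_{l:\,2^l\le N}2^{l/6}=O(N\delta_N). \tag{6}$$

Put $\mathbf z_n=\mathbf t_n-\mu$, and apply (6) to each entry of $\mathbf z_n$ and of $\mathbf z_n\mathbf z_n^T-C$. Since

$$S-C=\frac1N\sum_{n=1}^N(\mathbf z_n\mathbf z_n^T-C)-\bar{\mathbf z}\bar{\mathbf z}^T,$$

the operator norm $\epsilon=\|S-C\|$ is almost surely $O(\delta_N)$.

It remains to see that $|v_i-\sigma_i^2|\le\epsilon$. Under (a) this is immediate. Under (b), the span of the first $i$ eigenvectors of $S$ and the span of the last $d-i+1$ eigenvectors of $C$ share a unit vector $u$, because their dimensions add up to $d+1$. Thus

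$$\lambda_i(S)\le u^TSu\le u^TCu+\epsilon\le\lambda_i(C)+\epsilon .$$

Exchanging $S$ and $C$ gives the other inequality. $\square$

In particular, the $v_i$ are almost surely positive for large $N$, so that (1) is defined. We can now prove the consistency result, which is the Lemma of [1, Section 3].

**Theorem:** *Let the observations be as in Section 2.1, let the $v_i$ be given by (a) or (b), and let $q$ be given by (2). Then, almost surely, for all sufficiently large $N$,*

$$ICPPA(q)<ICPPA(k)\qquad\text{for every }k\in\{0,\dots,d\},\ k\ne q.$$

**Proof:** Fix a sample path on which the Lemma holds. By (4), it suffices to compare the numbers $F_k/p_N+k$.

*Case $k<q$.* The variances $\sigma_{k+1}^2,\dots,\sigma_d^2$ are not all equal, so some ratio $v_i/m_k$ with $i>k$ has a positive limit different from $1$. Its term in $F_k$ has a positive limit, and the other terms are nonnegative. Hence $F_k/p_N+k\to\infty$.

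*Case $k\ge q$.* Every ratio $v_i/m_k$ with $i>k$ is $1+O(\delta_N)$. By (3), $F_k=O(\delta_N^2)=o(p_N)$. Hence $F_k/p_N+k\to k$.

Among these finitely many limits, the one at $k=q$ is strictly the smallest. $\square$

Three remarks describe the scope of the argument.

1. If the coordinate variances in (a) are sorted in decreasing order before use, the Theorem holds with the $\sigma_i^2$ sorted in the same way. Apply the last step of the Lemma to the diagonal parts of $S$ and $C$.

2. The distribution of the data enters only through (5). The Theorem therefore holds for identically distributed observations with positive definite covariance and finite eighth moments, provided that any four of them are independent. Also, $p_N$ may be any positive sequence with $p_N\to0$ and $Np_N/(\ln N)^{2/3}\to\infty$.

3. The iterated logarithm approach gives more in other directions. It allows any $p_N\to0$ with $Np_N/\ln\ln N\to\infty$, and needs only fourth moments of independent data [5][7]. The consistency statement of [1] involves neither refinement.

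## 4. EXAMPLES

Consider the design simulated in [1], where $d=20$, $q=10$ and $\sigma_i=10\sigma_d$ for $i\le10$. Discarding one signal component leaves eleven variances in the ratio $100:1:\dots:1$. Therefore, almost surely,

$$F_9\to11\ln10-\ln100\approx20.7,$$

while the penalty saved is only $p_N$. Keeping additional components gains at most $F_{10}=o(p_N)$ and costs at least $p_N$.

Formula (4) also shows that the selected order depends only on ratios of the $v_i$. In this design its distribution is thus exactly the same at every noise level. This explains why the rows of Table 1 in [1] are nearly constant.

The second example shows why reading (a) needs a condition on the coordinates, such as the diagonal model of [1]. Take $d=3$ and $W=(1,2,3)^T$, which has rank one. The diagonal entries of $C$ are $\sigma^2+1$, $\sigma^2+4$ and $\sigma^2+9$. By the Theorem, the criterion eventually selects $2$ under (a), whereas under (b) it selects the true order $1$.

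## 5. CONCLUSION

For Gaussian probabilistic PCA in fixed dimension, the almost sure consistency of ICPPA has been proved from first principles. The proof covers sample eigenvalues in general, and coordinate variances in the diagonal model. Inequality (3) does the work of the two mean inequalities and the Taylor expansion in [1]. The convergent series defining $K$ does the work of the law of the iterated logarithm. This is possible because the penalty $\ln N/N$ leaves room for a crude bound on the sampling error.
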